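# A COVERAGE CRITERION FOR HIGH-DIMENSIONAL VARIABLE SELECTION UNDER ARBITRARY SAMPLING DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized likelihood with the smoothly clipped absolute deviation (SCAD) penalty is known to select variables consistently under certain survey designs. We ask which designs permit consistent selection by any method. Suppose that a known design draws at most $n$ units and misses each subpopulation of relative size $\gamma$ with probability at most $e^{-m\gamma}$, where $1\le m\le n$. We prove that this alone yields nonnegative weights for which the weighted mean of any bounded variable obeys a Hoeffding-type inequality, with effective sample size of order $m/\log(en/m)$. The logarithm cannot be removed in general. We then consider logistic models with bounded covariates, a sparse eigenvalue condition, and fixed sparsity and signal strength. We characterize the designs that permit uniformly consistent selection whenever the number of covariates is $e^{o(n)}$: one condition is necessary for arbitrary selection rules and sufficient for a reweighted, sparsity-constrained SCAD. The weights come from a minimax argument, and we give no efficient algorithm for them.

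KEY WORDS: Concentration Inequality, Effective Sample Size, Oracle Property, Sampling Design, SCAD, Variable Selection.

## RÉSUMÉ

Nous cherchons quels plans de sondage permettent une sélection convergente des variables. Supposons qu'un plan connu tire au plus $n$ unités et manque chaque sous-population de taille relative $\gamma$ avec une probabilité d'au plus $e^{-m\gamma}$, où $1\le m\le n$. Il existe alors des poids positifs ou nuls pour lesquels la moyenne pondérée de toute variable bornée vérifie une inégalité de type Hoeffding, avec une taille effective d'ordre $m/\log(en/m)$. Le logarithme est inévitable en général. Pour des modèles logistiques à covariables bornées, sous une condition de valeurs propres, à parcimonie et signal fixés, nous caractérisons les plans permettant une sélection uniformément convergente pour tout nombre $e^{o(n)}$ de covariables. La même condition est nécessaire pour toute méthode et suffisante pour le SCAD repondéré sous contrainte de parcimonie. Les poids proviennent d'un argument minimax, sans algorithme efficace.

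MOTS-CLÉS : Inégalité de concentration; plan de sondage; propriété d'oracle; SCAD; sélection des variables; taille effective.

## 1. INTRODUCTION

Surveys often record many covariates, of which few affect a given response. Penalized likelihood is a standard tool for finding them. For independent observations, the SCAD estimator has the oracle property: it behaves like the maximum likelihood estimator on the true model (Fan and Li 2001). This remains so when the number of covariates $p$ grows almost exponentially with the sample size $n$ (Fan and Lv 2011; Fan, Xue and Zou 2014).

For survey data, Xu, Chen and Mantel (2010) obtained the oracle property of a weighted SCAD under a two-stage design, using a weak law of large numbers. They suggested that more general designs could be treated, and asked how the tuning parameter should be chosen. Later work provided a pseudo-likelihood BIC (Xu, Chen and Mantel 2013) and a design-based oracle theory for empirical likelihood (Zhao, Haziza and Wu 2022). When $p$ is very large, the weak law must be replaced by an exponential inequality. Such inequalities are known for rejective sampling (Bertail and Clémençon 2019) and several other unequal probability schemes (Chauvet and Gerber 2020). These results give sufficient conditions, and leave open what a design must satisfy for selection to be possible at all.

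One obstruction is easy to see. If the sample misses a large subpopulation, two covariates that differ only there cannot be told apart. In this article, we show that in high dimension this is the only obstruction, up to a logarithmic factor in $\log p$. The main step, Theorem 1, turns a bound on the probability of missing subpopulations into an exponential inequality for suitably weighted means of bounded variables. It assumes nothing else about the dependence or the inclusion probabilities. For logistic models with bounded covariates, a sparse eigenvalue condition, and fixed sparsity and signal strength, it yields a necessary and sufficient condition for uniformly consistent selection throughout the range $\log p=o(n)$. We also construct designs under which no method avoids the logarithmic factor.

The closest framework is that of Chen, Valiant and Valiant (2020). They compute sample-dependent weights with nearly optimal worst-case mean squared error for an arbitrary known design. They also ask for interpretable properties of a design that guarantee accurate estimation, and Theorem 1 provides one for the population mean. In theoretical computer science, designs that rarely miss large sets are called hitters, and designs that estimate means are called samplers (Goldreich 1997). Theorem 1 shows that every sufficiently reliable hitter becomes a sampler after reweighting, with no further observations. To our knowledge, this implication is new.

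Section 2 sets out the model and the estimator. Section 3 states the main results, Section 4 examines particular designs, and Section 5 concludes. All proofs are in the Appendix.

## 2. THE FRAMEWORK OF REWEIGHTED SCAD

### 2.1 Population model

Let $D=\{1,\dots,N\}$ be a finite population. Unit $i$ has a response $y_i$ and covariates $\mathbf x_i\in\mathbb R^p$. The working model is a canonical generalized linear model, with log-likelihood $y_i\mathbf x_i^T\beta-b(\mathbf x_i^T\beta)$ up to a constant. We assume that $b$ is twice continuously differentiable on $\mathbb R$ with $b''>0$. The logistic model has $y_i\in\{0,1\}$ and $b(t)=\log(1+e^t)$.

The target is the support $S$ of a sparse vector $\beta_0$ that approximately solves the census score equation, as made precise in Section 3.2. The population is fixed, and probabilities refer to the sampling design unless stated otherwise. The data may therefore be related to the strata and clusters in any way.

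We write $\mu(A)=|A|/N$ for $A\subseteq D$, $\bar u=N^{-1}\sum_i u_i$ for $u\in\mathbb R^N$, and $\|\cdot\|$ for the Euclidean norm. A vector is $q$-sparse if it has at most $q$ non-zero entries.

### 2.2 Weight systems and SCAD

A design is a known probability distribution $P$ on the non-empty subsets $d\subseteq D$. Let $n$ be its largest possible sample size. A *weight system* assigns to each sample $d$ numbers $w_i(d)\ge0$, $i\in d$, that sum to one. The weights may depend on the design and on the labels of all sampled units, but not on the data. Define

$$Q_n(\beta)=\sum_{i\in d}w_i(d)\{y_i\mathbf x_i^T\beta-b(\mathbf x_i^T\beta)\}-\sum_{j=1}^p\phi_\lambda(|\beta_j|).\tag{1}$$

The SCAD penalty has $\phi_\lambda(0)=0$ and $\phi_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. Up to the factor $N$, (1) is the criterion of Xu, Chen and Mantel (2010) with survey weights $Nw_i(d)$.

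Given an upper bound $q\ge1$ on $|S|$, the SCAD estimator $\hat\beta_n$ maximizes $Q_n$ over $q$-sparse vectors. The oracle estimator $\tilde\beta$ maximizes the unpenalized weighted likelihood over vectors supported in $S$.

## 3. PROPERTIES OF $\hat\beta_n$ UNDER AN ARBITRARY DESIGN

### 3.1 Coverage of a sampling scheme

Let $1\le m\le n$ and $\varepsilon,\alpha\in[0,1)$. We say that the design has *coverage* $(m,\varepsilon,\alpha)$ if there is a family $\mathcal G$ of samples with $P(d\in\mathcal G)\ge1-\alpha$ such that

$$P(d\in\mathcal G,\ d\cap A=\emptyset)\le\exp\{-m(\mu(A)-\varepsilon)\}\quad\text{for all }A\subseteq D.\tag{2}$$

When $\varepsilon=\alpha=0$, we simply say that it has coverage $m$. The associated effective sample size is

$$m_*=\frac{m}{\log(en/m)}.$$

**Theorem 1.** *Every design with coverage $(m,\varepsilon,\alpha)$ has a weight system such that, for all $u\in[-1,1]^N$ and $x>0$,*

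$$P\Big\{d\in\mathcal G,\ \Big|\sum_{i\in d}w_i(d)u_i-\bar u\Big|>C_0\big(\varepsilon+\sqrt{x/m_*}\big)\Big\}\le6e^{-x}.$$

*Here $C_0$ is an absolute constant, and one may take $C_0=3000$.*

Condition (2) only concerns whether the sample contains at least one unit of $A$. Theorem 1 shows that this is enough to give $A$ nearly its correct share of the weight. A single weight system serves all variables and all confidence levels. It need not be design-unbiased.

### 3.2 The oracle property

We impose the following conditions on the finite population. Throughout, $|S|\le q$ and $|\beta_{0j}|\ge\beta_{\min}>0$ for $j\in S$.

C1. For all $i$ and $j$, $|x_{ij}|\le1$, $|\mathbf x_i^T\beta_0|\le M_1$ and $|y_i-b'(\mathbf x_i^T\beta_0)|\le R$, where $R\ge1$.

C2. For some $M_2>0$ and every $2q$-sparse $v$, $\ N^{-1}\sum_i(\mathbf x_i^Tv)^2\ge M_2\|v\|^2$.

C3. For all $j$, $\ \big|N^{-1}\sum_ix_{ij}\{y_i-b'(\mathbf x_i^T\beta_0)\}\big|\le\zeta$.

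Condition C3 holds with $\zeta=0$ when $\beta_0$ is the census coefficient. Under a logistic super-population model, Hoeffding's inequality gives C3 with $\zeta=\{2\log(2p/\delta)/N\}^{1/2}$, with model probability at least $1-\delta$.

**Theorem 2.** *Let the design have coverage $(m,\varepsilon,\alpha)$, use the weights of Theorem 1, and assume C1–C3. For $0<\delta<1$, put*

$$\Delta=\zeta+C_0R\Big\{\varepsilon+\sqrt{\log(12p^2/\delta)/m_*}\Big\}.$$

*There is a constant $c>0$, depending only on $a,b,M_1,M_2$, with the following property. If*

$$c^{-1}\sqrt q\,\Delta\le\lambda\le c\min(\beta_{\min},1/q),\tag{3}$$

*then, with probability at least $1-\alpha-\delta$:*

*(a) $\tilde\beta$ exists, is unique, has support $S$, and satisfies $\|\tilde\beta-\beta_0\|\le c^{-1}\sqrt q\,\Delta$;*

*(b) $\tilde\beta$ is a strict local maximizer of $Q_n$ on $\mathbb R^p$ and its unique maximizer over $q$-sparse vectors, so that $\hat\beta_n=\tilde\beta$.*

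**Remark 1.** Fix $q,R,M_1,M_2$ and suppose that the design has coverage $m$. Let $p\to\infty$, $\log p=o(m_*)$ and $\zeta=O(\sqrt{\log p/m_*})$. Then $\lambda$ may be taken to be a large multiple of $\sqrt{\log p/m_*}$, and signals above a larger multiple are recovered. These are the familiar rates for independent data, with $m_*$ in place of $n$.

### 3.3 Necessary and sufficient conditions

We now take the logistic model, for which $R=1$, and a sequence of designs indexed by $r$ with $n\to\infty$. A *selection rule* is any function, possibly randomized, of the sample labels and the sampled data. It may use the design and the constants in C1–C3. Its *risk* is the supremum, over populations satisfying these conditions, of the probability that it fails to return $S$.

The designs *support* a sequence $p=p_r$ if, for all fixed $q,\beta_{\min},M_1,M_2$ and every sequence $\zeta\to0$, some rule has risk tending to zero. They *support $p$ through SCAD* if the rule can always be taken to be the support of $\hat\beta_n$, for some weight system and some non-random $\lambda$.

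For $\varepsilon,\alpha\in(0,1)$, define the *void number* $V(\varepsilon,\alpha)$ as the least $k$ for which there are sets $A_1,\dots,A_k\subseteq D$ with

$$\mu(A_j)\ge\varepsilon\ \text{ for all }j,\qquad P(d\cap A_j=\emptyset\text{ for some }j)\ge\alpha.$$

If there is no such $k$, put $V(\varepsilon,\alpha)=\infty$.

**Theorem 3.** *Let $p\ge2$ and $\log p=o(n)$.*

*(a) If the designs support $p$, then for all fixed $\varepsilon,\alpha$ we have $V(\varepsilon,\alpha)\ge p$ for all large $r$.*

*(b) The designs support $p$ through SCAD if, for all fixed $\varepsilon,\alpha$,*

$$\frac{\log V(\varepsilon,\alpha)}{\log p\,\log(n/\log p)}\to\infty.\tag{4}$$

The gap between (a) and (b) disappears when we consider whole ranges of dimensions.

**Corollary 1.** *The following are equivalent:*

*(i) the designs support every $p\ge2$ with $\log p=o(n)$;*

*(ii) they support every such $p$ through SCAD;*

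*(iii) $\liminf n^{-1}\log V(\varepsilon,\alpha)>0$ for all $\varepsilon,\alpha\in(0,1)$.*

*For $0<\tau\le1$, the equivalence also holds for the class of all $p$ with $\log p=O(n^{\tau'})$ for some $\tau'<\tau$. In that case, (iii) is replaced by $n^{-\tau'}\log V(\varepsilon,\alpha)\to\infty$ for all $\tau'<\tau$ and all $\varepsilon,\alpha$.*

**Remark 2.** The last assertion determines, for every sequence of designs, the supremum of the exponents $\tau<1$ for which $\exp(n^\tau)$ covariates can be handled. No selection rule has a larger exponent than reweighted SCAD.

## 4. STUDIES OF PARTICULAR DESIGNS

### 4.1 Familiar designs

Xu, Chen and Mantel (2010) draw $n_1$ of $H$ clusters, and then $n_2$ units in each selected cluster, both by simple random sampling. The cluster sizes lie between $n_2$ and a constant $L$. If cluster $h$ contains $k_h$ units of $A$ and is selected, its subsample meets $A$ with probability at least $k_h/L$. Maclaurin's inequality and $N\ge Hn_2$ give

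$$P(d\cap A=\emptyset)\le\Big(1-\frac{|A|}{HL}\Big)^{n_1}\le e^{-n\mu(A)/L}.$$

This design has coverage $n/L$, so $m_*$ is of order $n$. It supports every $p$ with $\log p=o(n)$, whatever the sampling fraction.

Coverage does not imply that inverse probability weights work. Split $D$ into two halves, and let a fair coin decide which half receives a simple random sample of $3n/4$ units and which receives $n/4$. All inclusion probabilities are equal, and the design has coverage $n/2$. Yet for the variable equal to $1$ on one half and $-1$ on the other, the Horvitz–Thompson mean is $\pm1/2$ while the population mean is zero. Here post-stratification repairs the weights. Theorem 1 says that a repair exists under (2), however complicated the design.

### 4.2 A least favourable design

**Theorem 4.** *Let $H\ge1$ and $s$ be integer sequences, with $s\to\infty$ through multiples of 8. For large $r$ there is a design with $H$ strata and $N=H2^s$ that has coverage $m=c_0Hs$, where $c_0>0$ is absolute. It satisfies $\log(en/m)\asymp s$ and $m_*\asymp H$, and it has the following property.*

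*Let $p\to\infty$ with $\log p=o(m)$, and put*

$$\theta=\min\Big\{\frac12,\sqrt{\frac{\log p}{16H}}\Big\}.$$

*In the logistic model with $q=1$, $M_1=1$, $M_2=1/2$, $\beta_{\min}=\theta/2$ and some $\zeta=o(\theta)$, every selection rule has risk at least $1/2$ for large $r$.*

**Remark 3.** When $\log p=o(H)$, Theorem 4 matches Remark 1 up to constants. Thus the logarithm in $m_*$ cannot be reduced in order by other weights or by any other method. Next take $H\to\infty$ and $p=\lceil e^{4H}\rceil$. A union bound gives $V(\varepsilon,\alpha)\ge\alpha e^{m\varepsilon}$, so the ratio in (4) stays away from zero. These designs nevertheless fail to support $p$. Hence divergence in (4) cannot be weakened to a positive lower bound.

## 5. CONCLUDING REMARKS

For the logistic models considered here, the number of covariates that a design can handle is determined by its chance of missing large subpopulations, up to a logarithmic factor in $\log p$. Reweighted SCAD attains this limit up to the same factor. The quantity $m_*$ gives an order for its tuning parameter that is valid for every design with coverage $m$ and optimal in the worst case.

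The results have three limitations. First, the weights solve a convex problem over all possible samples, and we do not know how to compute them efficiently in general. Second, the constants are large, and particular designs may do better than $m_*$. Third, for a single prescribed sequence $p$, including fixed $p$, Theorem 3 does not decide the designs that fall between its two conditions.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Lemma 1 uses the random thinning argument of Impagliazzo and Kabanets (2010). Lemma 2 uses the median-of-means estimator (Nemirovsky and Yudin 1983). Combining minimax duality with a small number of random draws is familiar from sample compression (Moran and Yehudayoff 2016). We write $I_{\mathcal G}$ for the indicator of $d\in\mathcal G$, and KL for Kullback–Leibler divergence.

**Lemma 1.** *If $\mu(A)\ge\gamma\ge32\varepsilon$, then $P(d\in\mathcal G,\ |d\cap A|\le m\gamma/8)\le e^{-m\gamma/4}$.*

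*Proof.* Form $A'$ by keeping each unit of $A$ independently with probability $1/2$. A given $d$ misses $A'$ with probability $2^{-|d\cap A|}$. Averaging (2) over $A'$ gives

$$E\big[I_{\mathcal G}2^{-|d\cap A|}\big]\le e^{m\varepsilon}\Big(\frac{1+e^{-m/N}}2\Big)^{|A|}\le e^{m\varepsilon-3m\gamma/8}.$$

Here we used $m\le N$ and $(1+e^{-x})/2\le e^{-x/2+x^2/8}\le e^{-3x/8}$ on $[0,1]$. Markov's inequality finishes the proof, since $(\log2)/8+1/32-3/8<-1/4$. ∎

The next lemma is the central step. Consider changing a fixed distribution on $\mathbb R^N$ so that its mean vector lies well below its population average at every sampled unit. For most samples, such a change must have a large divergence.

**Lemma 2.** *Let $\nu$ be a distribution on a finite set $T\subset\mathbb R^N$. There is a positive integer function $k_0(d)$, with $E[I_{\mathcal G}e^{k_0(d)}]\le3$, for which the following holds. For any distribution $\omega\ll\nu$, put*

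$$f=E_\omega t,\qquad\sigma_1=E_\omega\|t\|_\infty,\qquad\sigma^2=E_\omega\|t\|_\infty^2.$$

*Then, for every possible sample $d$,*

$$\bar f-\max_{i\in d}f_i\le C_0\sigma\sqrt{\frac{k_0(d)+\mathrm{KL}(\omega\|\nu)}{m_*}}+C_0\varepsilon\sigma_1.\tag{5}$$

*Proof. Step 1: definition of $k_0$.* Put $\kappa=\log(en/m)\ge1$, $\gamma_l=4^{-l}$ and, for $l\ge1$, $B_l=\lceil5\kappa l\rceil\le6\kappa l$. Given an integer $k\ge1$, call a level $l\ge1$ *$k$-admissible* if

$$\gamma_l\ge32\varepsilon\quad\text{and}\quad m\gamma_l\ge32kB_l.$$

The admissible levels form a finite initial segment of the positive integers, possibly empty. For an admissible level, let $J=\lfloor m\gamma_l/(32kB_l)\rfloor\ge1$.

Given a list of $JB_l$ vectors from $T$, divide it into $B_l$ blocks of length $J$. Let $\hat f_i$ be the lower median of the block averages of coordinate $i$. Let $\hat A$ consist of the $\lceil\gamma_lN\rceil$ units with the largest $\hat f_i$, with ties broken by label. The set $\hat A$ depends on the list and not on $d$. Define

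$$\mathcal E_{kl}(d)=\{\text{lists for which }|d\cap\hat A|\le m\gamma_l/8\}.$$

Let $\nu^\otimes$ denote the law of a list drawn independently from $\nu$. Applying Lemma 1 to each list gives $E[I_{\mathcal G}\,\nu^\otimes(\mathcal E_{kl}(d))]\le e^{-m\gamma_l/4}$.

Call $d$ *$k$-exceptional* if $\nu^\otimes(\mathcal E_{kl}(d))>e^{-m\gamma_l/8}$ for some $k$-admissible $l$. Admissibility implies $m\gamma_l/8\ge20kl$, so Markov's inequality gives

$$P(d\in\mathcal G,\ d\text{ is }k\text{-exceptional})\le\sum_{l\ge1}e^{-20kl}\le2e^{-20k}.$$

No level is admissible when $k>m$. Let $k_0(d)$ be one plus the largest $k$ for which $d$ is $k$-exceptional, and let $k_0(d)=1$ if there is none. Then

$$E[I_{\mathcal G}e^{k_0(d)}]\le e+\sum_{k\ge1}2e^{1-19k}<3.$$

*Step 2: the upper quantiles of $f$.* Fix $d$ and $\omega$. We may assume $\sigma>0$. Put

$$k=\max\{k_0(d),\lceil\mathrm{KL}(\omega\|\nu)\rceil\},\qquad z=\sqrt{k/m_*},\qquad F=\max_{i\in d}f_i.$$

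Then $d$ is not $k$-exceptional, and $k\le k_0(d)+\mathrm{KL}(\omega\|\nu)$. With $g_l=240\,\sigma z\,2^l\sqrt l$, we claim that

$$\mu\{i:f_i-F>g_l\}<2\gamma_l\quad\text{for every }k\text{-admissible }l.\tag{6}$$

Suppose instead that $U=\{i:f_i-F>g_l\}$ has at least $2\gamma_lN$ units. Draw the list independently from $\omega$, and put $e_0=6\sigma/\sqrt J$. Since

$$J\ge\frac{m\gamma_l}{64kB_l}\ge\frac{\gamma_l}{384\,lz^2},$$

we have $2e_0\le g_l$.

Call unit $i$ *misjudged* if $|\hat f_i-f_i|>e_0$. By Chebyshev's inequality, each block average errs by more than $e_0$ with probability at most $1/36$. A unit is misjudged only if at least half of the blocks err. This has probability at most

$$2^{B_l}36^{-B_l/2}=3^{-B_l}\le\frac{m\gamma_l}{32n}\le\frac18,$$

where we used $3^{B_l}\ge243^{\kappa l}\ge243^le^{\kappa-1}\ge32\cdot4^l\,n/m$.

By Markov's inequality, each of the following events fails with probability at most $1/4$:

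- fewer than half of the units of $U$ are misjudged;
- fewer than $m\gamma_l/8$ units of $d$ are misjudged.

On the first event, at least $\lceil\gamma_lN\rceil$ units have $\hat f_i>F+e_0$, so every unit of $\hat A$ does. Any unit of $d\cap\hat A$ is then misjudged. Hence $\omega^\otimes(\mathcal E_{kl}(d))\ge1/2$.

On the other hand, $\nu^\otimes(\mathcal E_{kl}(d))\le e^{-m\gamma_l/8}$, because $d$ is not $k$-exceptional. The data processing inequality for this event gives

$$\frac{m\gamma_l}{16}-\log2\le\mathrm{KL}(\omega^\otimes\|\nu^\otimes)\le JB_lk\le\frac{m\gamma_l}{32}.$$

This is impossible, since $m\gamma_l/32\ge kB_l\ge5$. Thus (6) holds.

*Step 3: summation over levels.* Let $L\ge0$ be the number of $k$-admissible levels. We always have $f_i-F\le2\sigma_1$. Splitting the units at the thresholds $g_1<\dots<g_L$ and using (6), we get

$$\bar f-F\le\sum_{l=1}^L2\gamma_{l-1}g_l+4\sigma_1\gamma_L.$$

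This also holds for $L=0$, as $\gamma_0=1$. Since $\sum_{l\ge1}2^{-l}\sqrt l\le\sqrt2$, the sum is at most $2716\,\sigma z$.

Level $L+1$ is not admissible, so either $\gamma_{L+1}<32\varepsilon$ or $\gamma_{L+1}<192(L+1)z^2$. In the second case, multiplying by $\gamma_{L+1}$ and using $l4^{-l}\le1/4$ gives $\gamma_{L+1}<7z$. As $\sigma_1\le\sigma$,

$$4\sigma_1\gamma_L=16\sigma_1\gamma_{L+1}\le512\,\varepsilon\sigma_1+112\,\sigma z.$$

Adding the two bounds proves (5) with $C_0=3000$. ∎

*Proof of Theorem 1.* For $t\in\mathbb R^N$ and a weight system $w$, define

$$\Psi(t)=\frac{C_0^2\|t\|_\infty^2}{4m_*}+C_0\varepsilon\|t\|_\infty,\qquad
\Phi_t(w)=E\Big[I_{\mathcal G}\exp\Big\{\bar t-\sum_{i\in d}w_i(d)t_i-\Psi(t)\Big\}\Big].$$

We show that some $w$ satisfies $\Phi_t(w)\le3$ for all $t$.

Fix a distribution $\nu$ on a finite set $T$. For each $d$, choose $w(d)$ to minimize

$$Z=\sum_{t\in T}\nu(t)\exp\Big\{\bar t-\sum_{i\in d}w_it_i-\Psi(t)\Big\}$$

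over probability vectors on $d$. At the minimizer, let $\omega(t)$ be the $t$-th summand divided by $Z$, and let $f=E_\omega t$. Since $\partial Z/\partial w_i=-Zf_i$, optimality gives $\sum_{i\in d}w_if_i=\max_{i\in d}f_i$. Averaging $\log(\omega/\nu)$ under $\omega$ therefore yields

$$\log Z=\bar f-\max_{i\in d}f_i-E_\omega\Psi(t)-\mathrm{KL}(\omega\|\nu).$$

By (5) and the inequality $C_0\sigma\sqrt{y/m_*}\le y+C_0^2\sigma^2/(4m_*)$, we obtain $\log Z\le k_0(d)$. Thus this weight system has $\sum_t\nu(t)\Phi_t(w)\le3$.

The weight systems form a compact convex set, on which each $\Phi_t$ is continuous and convex. By the minimax theorem,

$$\min_w\max_{t\in T}\Phi_t(w)=\max_\nu\min_w\sum_t\nu(t)\Phi_t(w)\le3.$$

The closed sets $\{w:\Phi_t(w)\le3\}$, $t\in\mathbb R^N$, thus have the finite intersection property. By compactness they have a common point $w$.

Finally, apply Markov's inequality with $t=\pm2C_0^{-1}\sqrt{m_*x}\,u$. Each of the two tails in Theorem 1 has probability at most $3e^{-x}$. ∎

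### A.2 Proof of Theorem 2

Given Theorem 1, the argument follows the usual lines for folded concave penalties (Fan and Lv 2011; Fan, Xue and Zou 2014). The constant $c\le1/2$ is decreased finitely many times below.

Let $\ell(\beta)$ be the negative weighted log-likelihood, and put $\|v\|_w^2=\sum_{i\in d}w_i(\mathbf x_i^Tv)^2$. Apply Theorem 1 to the at most $2p^2$ variables $x_{ij}x_{ik}$ and $x_{ij}\{y_i-b'(\mathbf x_i^T\beta_0)\}/R$. With probability at least $1-\alpha-\delta$,

$$\|\nabla\ell(\beta_0)\|_\infty\le\Delta,\qquad\|v\|_w^2\ge(M_2-2q\Delta)\|v\|^2\ge\tfrac12M_2\|v\|^2$$

for all $2q$-sparse $v$. The last step uses $q\Delta\le c^2$, which follows from (3). We work on this event.

Let $b_-$ and $b_+$ be the minimum and maximum of $b''$ on $[-M_1-2,M_1+2]$. Put $\rho=b_-M_2/4$, $r_0=(2q)^{-1/2}$ and

$$\mathcal R(\beta,v)=\ell(\beta+v)-\ell(\beta)-\nabla\ell(\beta)^Tv\ge0.$$

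Suppose that $\max_i|\mathbf x_i^T\beta|\le M_1+1$ and that $v$ is $2q$-sparse. If $\|v\|\le r_0$, then $|\mathbf x_i^Tv|\le1$, so $\mathcal R(\beta,v)\ge b_-\|v\|_w^2/2$. By convexity, for every $2q$-sparse $v$,

$$\mathcal R(\beta,v)\ge\rho\|v\|\min(\|v\|,r_0).\tag{7}$$

*Part (a).* For $v$ supported in $S$, (7) gives

$$\ell(\beta_0+v)-\ell(\beta_0)\ge\|v\|\{\rho\min(\|v\|,r_0)-\sqrt q\,\Delta\}.$$

When $c\le\rho$, we have $\sqrt q\,\Delta/\rho\le\lambda<r_0$. Hence $\tilde\beta$ exists, and $\tilde v=\tilde\beta-\beta_0$ satisfies $\|\tilde v\|\le\sqrt q\,\Delta/\rho\le\lambda$. Inequality (7) then applies at $\tilde\beta$ and gives uniqueness. Also $|\tilde\beta_j|\ge(1/c-1)\lambda>0$ for $j\in S$.

*Part (b).* Since $\ell(\tilde\beta)\le\ell(\beta_0)$, we have $b_-\|\tilde v\|_w^2/2\le\mathcal R(\beta_0,\tilde v)\le q\Delta^2/\rho$. Therefore

$$\|\nabla\ell(\tilde\beta)\|_\infty\le\Delta+b_+\|\tilde v\|_w\le C_1\sqrt q\,\Delta\le C_1c\lambda,$$

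where $C_1=1+b_+\{2/(b_-\rho)\}^{1/2}$. Moreover, $\partial_j\ell(\tilde\beta)=0$ for $j\in S$. Write

$$Q_n(\tilde\beta)-Q_n(\tilde\beta+v)=\mathcal R(\tilde\beta,v)+\sum_jT_j,$$

where $T_j=v_j\partial_j\ell(\tilde\beta)+\phi_\lambda(|\tilde\beta_j+v_j|)-\phi_\lambda(|\tilde\beta_j|)$.

The penalty equals $\lambda t$ on $[0,\lambda]$ and $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$. Take $c\le1/(2C_1)$ and $c\le1/(2a+2)$. Then:

- For $j\notin S$, we always have $T_j\ge-C_1c\lambda|v_j|$. If $|v_j|\le\lambda$, then $T_j\ge\lambda|v_j|/2$.
- For $j\in S$, we have $T_j=0$ if $|v_j|\le\lambda/(2c)$. Otherwise $T_j\ge-(a+1)\lambda^2/2\ge-(a+1)c\lambda|v_j|$.

If $0<\|v\|_\infty\le\lambda$, all terms are nonnegative. Either some $T_j$ is positive, or $v$ is supported in $S$ and $\mathcal R(\tilde\beta,v)>0$. So $\tilde\beta$ is a strict local maximizer.

If $\tilde\beta+v$ is $q$-sparse, then $v$ is $2q$-sparse. With $C_2=\max(C_1,a+1)$,

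$$\sum_jT_j\ge-C_2c\,\lambda\sum_{j:|v_j|>\lambda}|v_j|\ge-C_2c\,\|v\|\min(\|v\|,\lambda\sqrt{2q}).$$

Since $\lambda\sqrt{2q}\le r_0$, inequality (7) gives $Q_n(\tilde\beta)>Q_n(\tilde\beta+v)$ for $v\ne0$, provided $C_2c<\rho$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

*Part (a).* Suppose that $V(\varepsilon,\alpha)\le p-1$ along a subsequence. Repeating sets if necessary, choose $A_2,\dots,A_p$ with $\mu(A_j)\ge\varepsilon$, at least one of which is missed with probability at least $\alpha$.

Let $\xi_{ij}$ be independent fair signs. Set $x_{i1}=\xi_{i1}$. For $j\ge2$, set $x_{ij}=\xi_{ij}$ if $i\in A_j$, and $x_{ij}=x_{i1}$ otherwise. Draw the responses independently from the logistic model with $\beta_0=(1,0,\dots,0)^T$.

The scores in C3 have mean zero. For $j\ne k$, the average $N^{-1}\sum_ix_{ij}x_{ik}$ has mean in $[0,1-\varepsilon]$. By Hoeffding's inequality, with probability at least $1/2$ all these quantities are within

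$$\zeta=\{2\log(4p^2)/N\}^{1/2}\to0$$

of their means. Fix such a population. For large $r$, it satisfies C1–C3 with $q=\beta_{\min}=M_1=1$ and $M_2=\varepsilon/2$. So does every population obtained by permuting its covariates.

Consider a sample that misses $A_j$. Covariates $1$ and $j$ agree on it. Exchanging their positions pairs off the $p!$ permutations so that the two members of each pair give the same sampled data but different supports. On this sample, any rule has error probability at least $1/2$, averaged over the permutations. Its risk is therefore at least $\alpha/2$, and the designs do not support $p$.

*Part (b).* Fix $\varepsilon,\alpha$, and put $v=\min\{V(\varepsilon,\alpha)-1,\lfloor e^n\rfloor\}$ and $m=\log v$. For large $r$, we have $1\le m\le n$.

Start with $\mathcal G$ equal to the family of all samples. While some $A$ with $\mu(A)\ge\varepsilon$ has $P(d\in\mathcal G,\ d\cap A=\emptyset)>\alpha/v$, delete from $\mathcal G$ the samples that miss $A$. Because $v<V(\varepsilon,\alpha)$, any $v$ or fewer steps delete probability less than $\alpha$. But $v$ steps would delete more than $\alpha$. The process therefore stops earlier, with $P(d\in\mathcal G)\ge1-\alpha$.

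For the resulting $\mathcal G$, the left side of (2) is at most $e^{-m}$ when $\mu(A)\ge\varepsilon$, and (2) is trivial otherwise. So the design has coverage $(m,\varepsilon,\alpha)$.

By (4) and $\log p=o(n)$, we have $m/\{\log p\,\log(n/\log p)\}\to\infty$. In particular $m\ge e\log p$ eventually, so $\log(en/m)\le\log(n/\log p)$ and $m_*/\log p\to\infty$.

Since $\varepsilon$ and $\alpha$ were arbitrary, there is a sequence $k_r\to\infty$ for which the designs eventually have coverage $(m,1/k_r,1/k_r)$ with $m_*\ge k_r\log p$. Take $\delta=1/k_r$ in Theorem 2. Then $\Delta\to0$ whenever $\zeta\to0$, and $\lambda=\Delta^{1/2}$ satisfies (3) for large $r$. The risk is at most $2/k_r$. ∎

*Proof of Corollary 1.* Clearly (ii) implies (i). If $\log p=o(n)$, then $\log p\,\log(n/\log p)=o(n)$, so (iii) implies (ii) by Theorem 3(b). If (iii) fails, then $\log V(\varepsilon,\alpha)=o(n)$ along a subsequence, for some $\varepsilon,\alpha$. Take $p=V(\varepsilon,\alpha)+1$ on that subsequence and $p=2$ elsewhere. Theorem 3(a) shows that (i) fails.

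For the last assertion, take $\max(\tau',0)<\tau''<\tau$. Necessity follows from Theorem 3(a) with $p=\lceil\exp(n^{\tau''})\rceil$. Sufficiency follows from Theorem 3(b), since $n^{\tau'}\log n=o(n^{\tau''})$. ∎

### A.4 Proof of Theorem 4

We use the following case of the forbidden intersection theorem of Frankl and Rödl (1987, Theorem 1.5); see also Dodos and Karamanlis (2023). There is an absolute $c_1>0$ such that, for $s$ a multiple of 8, any two families $\mathcal F,\mathcal F'$ of subsets of $\{1,\dots,s\}$ with $|F\cap F'|\ne s/8$ for all $F\in\mathcal F$ and $F'\in\mathcal F'$ satisfy

$$|\mathcal F||\mathcal F'|\le4^se^{-c_1s}.\tag{8}$$

*The design.* The units are pairs $i=(h,\xi)$, with $1\le h\le H$ and $\xi\in\{-1,1\}^s$. Independently in each stratum $h$, choose a uniform point $\xi^h\in\{-1,1\}^s$. Independently of it, choose $\Lambda_h$ uniformly among the subsets of $\{1,\dots,s\}$ of size at least $s/2$. Select all units $(h,\xi)$ for which $\xi$ differs from $\xi^h$ in exactly $s/8$ of the coordinates in $\Lambda_h$.

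Each stratum contributes at least $\binom{s/2}{s/8}\ge2^{s/4}$ units. Thus $H2^{s/4}\le n\le H2^s$.

*Coverage.* Let $A$ occupy a fraction $\gamma>0$ of stratum $h$, and condition on $\xi^h$. Apply (8) to the sets $\{k:\xi_k\ne\xi_k^h\}$, $\xi\in A$, and to the sets $\Lambda_h$ for which $A$ is missed. There are at least $2^{s-1}$ choices of $\Lambda_h$, so $A$ is missed with probability at most $2e^{-c_1s}/\gamma$.

Put $\delta_0=e^{-c_1s/2}$ and $c_0=c_1/4$, and let $s$ be large. If $\gamma\ge\delta_0$, this probability is at most $2\delta_0\le e^{-c_0s\gamma}$.

If $\gamma<\delta_0$, take $\lceil2\delta_0/\gamma\rceil\le3\delta_0/\gamma$ images of $A$ under independent uniform coordinatewise sign changes. Their union has expected density at least $1-e^{-2\delta_0}\ge\delta_0$. By the previous case, some such union is met with probability at least $1/2$. The design is invariant under sign changes, so $A$ is met with probability at least $\gamma/(6\delta_0)\ge c_0s\gamma$.

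In both cases, $A$ is missed with probability at most $e^{-c_0s\gamma}$. Multiplying over strata gives coverage $m=c_0Hs$. The bounds on $n$ then give $\log(en/m)\asymp s$ and $m_*\asymp H$.

*The populations.* Choose $j_0$ uniformly from $\{1,\dots,p\}$, and let $g_{hj}$ be independent standard normal vectors in $\mathbb R^s$. For $i=(h,\xi)$, put

$$F_{ij}=\tfrac12\sin\big\{\theta I(j=j_0)+g_{hj}^T\xi/\sqrt s\big\}.$$

Given these, let $Z_{ij}$ be independent signs with means $F_{ij}$. Fix any responses $y_i\in\{0,1\}$, and set $x_{ij}=(2y_i-1)Z_{ij}$.

Conditionally on $j_0$, we have $EF_{ij}=\frac12e^{-1/2}\sin\theta\,I(j=j_0)$, and $EF_{ij}F_{ik}=0$ for $j\ne k$. Consider the population mean of $F_{ij}$ or of $F_{ij}F_{ik}$. Its gradient with respect to one of the normal vectors has the form

$$(H\sqrt s)^{-1}2^{-s}\sum_\xi\psi(\xi)\xi,\qquad|\psi|\le1/2.$$

By Bessel's inequality, this has norm at most $(2H\sqrt s)^{-1}$. At most $2H$ normal vectors are involved, so each such mean is $(Hs)^{-1/2}$-Lipschitz.

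Let $\eta=\{\log p/(Hs)\}^{1/2}$. Then $\eta/\theta=\max(2\eta,4/\sqrt s)\to0$. By Gaussian concentration, each of these means deviates from its expectation by more than $3\eta$ with probability at most $2p^{-9/2}$. Since $N\ge Hs$, Hoeffding's inequality gives the same bound for the further deviation caused by replacing $F$ with $Z$. Hence, with probability tending to one, for all $j\ne k$,

$$\big|\bar Z_j-\tfrac12e^{-1/2}\sin\theta\,I(j=j_0)\big|\le6\eta,\qquad\big|\overline{Z_jZ_k}\big|\le6\eta.\tag{9}$$

On this event, let $\beta_0$ have the single non-zero entry $\beta_{0j_0}=2\operatorname{artanh}(\bar Z_{j_0})$. Since $0.29\,\theta\le\frac12e^{-1/2}\sin\theta\le0.31\,\theta$, this entry lies in $[\theta/2,1]$ for large $r$. The identity $b'(t)=\{1+\tanh(t/2)\}/2$ shows that the $j$-th census score equals

$$\tfrac12\big(\bar Z_j-\bar Z_{j_0}\,\overline{Z_jZ_{j_0}}\big).$$

This is zero for $j=j_0$ and at most $6\eta$ in absolute value otherwise. Condition C2 holds because $1-6\eta\ge1/2$. Thus (9) implies C1–C3 with the stated constants and $\zeta=6\eta=o(\theta)$.

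*Information in the sample.* Reveal all $(\xi^h,\Lambda_h)$ to the rule and condition on them. Let $\chi_h$ equal $\xi^h$ on $\Lambda_h$ and zero elsewhere. Every sampled unit of stratum $h$ satisfies $\chi_h^T\xi=|\Lambda_h|-s/4\ge|\Lambda_h|/2$. On the sample, therefore,

$$\theta+\frac{g_{hj}^T\xi}{\sqrt s}=\frac{(g_{hj}+v_h)^T\xi}{\sqrt s},\qquad v_h=\frac{\theta\sqrt s\,\chi_h}{|\Lambda_h|-s/4},$$

and $\|v_h\|^2\le4\theta^2s/|\Lambda_h|\le8\theta^2$.

Let $P_j$ be the law of the sampled data when $j_0=j$, and let $P_0$ be its law when $\theta$ is replaced by zero. Then $P_j$ arises from the same mechanism as $P_0$, with each $g_{hj}$ shifted by $v_h$. By data processing,

$$\mathrm{KL}(P_j\|P_0)\le\tfrac12\sum_h\|v_h\|^2\le4H\theta^2\le\tfrac14\log p.$$

By Fano's inequality, any rule identifies $j_0$ with probability at most $1/4+\log2/\log p$. The event (9) has probability tending to one. So for large $r$, some population satisfying (9) has error probability at least $1/2$. ∎

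## REFERENCES

Bertail, P. and Clémençon, S. (2019). "Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes". *Bernoulli*, **25**, 3527-3554.

Chauvet, G. and Gerber, M. (2020). "Exponential inequalities for sampling designs". arXiv:2006.16600.

Chen, J.Y., Valiant, G. and Valiant, P. (2020). "Worst-case analysis for randomly collected data". *Advances in Neural Information Processing Systems*, **33**.

Dodos, P. and Karamanlis, M. (2023). "Forbidden sparse intersections". arXiv:2303.16015.

Fan, J. and Li, R. (2001). "Variable selection via nonconcave penalized likelihood and its oracle properties". *J. Amer. Statist. Assoc.*, **96**, 1348-1360.

Fan, J. and Lv, J. (2011). "Nonconcave penalized likelihood with NP-dimensionality". *IEEE Trans. Inform. Theory*, **57**, 5467-5484.

Fan, J., Xue, L. and Zou, H. (2014). "Strong oracle optimality of folded concave penalized estimation". *Ann. Statist.*, **42**, 819-849.

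Frankl, P. and Rödl, V. (1987). "Forbidden intersections". *Trans. Amer. Math. Soc.*, **300**, 259-286.

Goldreich, O. (1997). "A sample of samplers: a computational perspective on sampling". *Electronic Colloquium on Computational Complexity*, TR97-020.

Impagliazzo, R. and Kabanets, V. (2010). "Constructive proofs of concentration bounds". *Proceedings of APPROX-RANDOM*, 617-631.

Moran, S. and Yehudayoff, A. (2016). "Sample compression schemes for VC classes". *J. ACM*, **63**, Article 21.

Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Xu, C., Chen, J. and Mantel, H. (2010). "Smoothly clipped absolute deviation in analysis of survey data". *Proceedings of the Survey Methods Section*, Statistical Society of Canada.

Xu, C., Chen, J. and Mantel, H. (2013). "Pseudo-likelihood-based Bayesian information criterion for variable selection in survey data". *Survey Methodology*, **39**, 303-321.

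Zhao, P., Haziza, D. and Wu, C. (2022). "Sample empirical likelihood and the design-based oracle variable selection theory". *Statistica Sinica*, **32**, 435-457.
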